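\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{Thm}{Theorem}
\newtheorem{Pro}{Proposition}
\newtheorem{Lem}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sg}{\operatorname{sg}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\X}{\mathbb X}
\newcommand{\po}{\mathsf p}
\title{Limits of Inferring Three-Dimensional\\Cell-Cell Communication from a Thin Tissue Section}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tissue section is often much thinner than the range of a secreted ligand, so most cells that signal to a receiver are never measured. We ask what a section can reveal about the effect of silencing senders in the intact tissue. In our model, senders form a Poisson process whose intensity is set by an unmeasured environment and is nearly constant around each receiver. Each receiver has its own unknown, bounded response of known finite range. Let $\tau$ be the thickness of the section relative to that range. For $n$ receivers with disjoint ranges, we find the exact limit of the minimax error when $\tau\to0$ and $\tau^{-k}\ll n\ll\tau^{-k-1}$. If responses depend on sender positions only through distances, the limit is the error of the best $L^1$ approximation of a Poisson likelihood ratio by a polynomial of degree $k$. If responses are only rotation invariant, the degree stops at two however large $n$ is. We then locate the sample size at which consistent estimation becomes possible for distance-based responses. Suppose that at most $N$ senders are in range on average, that a fraction $a$ is left active, and that the ranges have bounded overlap. As $N(1-\sqrt a)^2\to\infty$ and $\tau\to0$, there is a sharp threshold at $\log n=2N(1-\sqrt a)^2\log(1/\tau)$. Explicit estimators attain these limits without knowledge of the signaling kernel, the dose--response curve, or the environment.

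\smallskip
\noindent\textbf{Keywords.} Interference; Minimax estimation; Spatial confounding; Spatial transcriptomics; Stereology.
\end{abstract}

\section{Introduction}

Cells coordinate their behavior by secreting ligands that act on receivers some distance away. A central goal in the study of cell-cell communication is to predict how receivers would respond if some or all of the senders were silenced. Spatial assays offer observational evidence on this question, usually from sections 4--5 micrometers thick \citep{yapp}. Signals travel farther. The two ovarian analyses of \citet{ni} use Gaussian exposure kernels with bandwidths of 49 and 111 micrometers. A 5-micrometer slab through the center of such a kernel holds about 4\% or 2\% of its three-dimensional mass. If these bandwidths reflect the physical range, nearly all of a receiver's exposure comes from cells that were cut away.

Causal methods for spatial omics compute exposure from the cells in the section \citep{ni,asiaee}. CASPER, the method of \citet{ni}, identifies a linear effect of this exposure when a shared latent field has known covariance. The wider theory of spatial confounding also takes the exposure as observed \citep{paciorek,datta,tang}. Theory for interference typically assumes that every treatment affecting a unit is recorded \citep{papadogeorgou,hu,cortez,kandiros}, although regression on sampled networks has been studied \citep{chandrasekhar}. Volumetric imaging shows that sections distort neighborhood statistics \citep{pentimalli,yapp,harlev,ma}. To our knowledge, it has not been determined which causal effects in the tissue can be learned from a section, or how many cells are needed.

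We answer both questions in a nonparametric model. Senders form a three-dimensional Poisson process given the environment, and responses are bounded and have finite range. The environment may affect each response arbitrarily. It may also affect the sender intensity, provided that the intensity varies little over a few signaling ranges.

Our results rest on one observation. Regard the mean response as a function of the fraction of senders left active. A section of relative thickness $\tau$ reveals the $k$th derivative of this function, at the unperturbed tissue, once there are about $\tau^{-k}$ receivers. For receivers with disjoint ranges, Theorem~\ref{thm:risk} shows that in the thin-section limit these derivatives are all that any method can use in the worst case. Every order is available when senders act through their distances. Only two are available under isotropy alone, because a receiver and three senders need not lie in a plane. Theorem~\ref{thm:threshold} turns this into a sharp sample-size threshold for distance-based responses with bounded overlap. The lower bounds hold even when the sender intensity is constant and known, so an environment that is locally constant adds nothing to these limits.

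Several ingredients have earlier sources. Weighting a point by the chance that a random section contains it is classical stereology \citep{jensen,baddeley}. Comparing adjacent regions to remove a shared environment is the idea of spatial differencing \citep{druckenmiller}. Our signed weights resemble those used to predict unseen species \citep{good,orlitsky}, and minimax bounds from best polynomial approximation go back to \citet{lepski} and \citet{wu}. The closest mathematical work is on lossy population recovery \citep{moitra,polyanskiy}, where complex analysis determines the cost of erased coordinates in estimating a distribution. Here the unknown is a response function, the erasures follow the geometry of the section, and the law of the treatments is confounded.

\section{Method}\label{sec:method}

\paragraph{The tissue and the section.}
We measure length in units of the signaling range. Let $B$ be the closed unit ball in $\mathbb R^3$, with volume $|B|$. The section is the slab $S=\{t:|t_3|\le\tau/2\}$, where $0<\tau\le1$. It contains a fraction $\rho\le3\tau/4$ of $B$. Receivers occupy fixed points $s_1,\ldots,s_n$ of the plane $t_3=0$. Let $m$ be the largest number of receivers within distance 2 of any one receiver, counting that receiver. Thus $m=1$ means that the ranges are disjoint.

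\paragraph{Senders and spatial confounding.}
A sender is a cell that expresses the ligand. It has a position $t$ and a mark $L$, which can record its type and ligand abundance. We condition on the tissue environment throughout. The senders then form a Poisson process $\Phi$ with unknown intensity $\Lambda(t,dL)\,dt$. Writing $\|\cdot\|$ for the total variation norm, we assume
\begin{equation}\label{eq:env}
\|\Lambda(t,\cdot)\|\le\frac N{|B|}\quad\text{for all }t,
\qquad
\|\Lambda(t,\cdot)-\Lambda(s_i,\cdot)\|\le\frac\eta{|B|}\quad\text{whenever }|t-s_i|\le4.
\end{equation}
The constant $N$ bounds the expected number of senders in range. The constant $\eta$ measures local variation of the environment in the same units. For example, if the intensity changes by at most a fraction $1/\ell$ of its upper bound per unit distance, we can take $\eta=4N/\ell$.

\paragraph{Receiver responses.}
Let $\Phi_i$ be the configuration of senders within distance one of $s_i$, with positions taken relative to $s_i$. Given $\Phi$, the pathway scores $Y_i\in[-1,1]$ are independent with means $F_i(\Phi_i)$. The response function $F_i$ is structural, so it also gives the mean score after the senders are changed. It absorbs receptor expression and all effects of the environment on receiver $i$. The functions $F_1,\ldots,F_n$ need not resemble one another and may be related to $\Lambda$ in any way.

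We consider three nested classes. The class $\cF_{\rm all}$ contains all measurable responses with values in $[-1,1]$. The class $\cF_{\rm iso}$ contains those that are unchanged when the whole configuration is rotated about the receiver. The class $\cF_{\rm dist}$ contains those that depend only on the distances and marks of the senders. This smallest class includes
\[
F_i(\Phi_i)=f_i\Big\{\sum_{(t,L)\in\Phi_i}K_i(|t|)L\Big\}
\]
for every kernel $K_i$ and every dose--response curve $f_i$ with values in $[-1,1]$.

\paragraph{The causal effect.}
Suppose that each sender in the tissue is independently left active with probability $a$ and silenced otherwise. Let $\theta(a)$ be the expected score under this intervention, averaged over the receivers. Our target is
\[
\Delta_a=\theta(1)-\theta(a),\qquad 0\le a<1.
\]
A complete knockout corresponds to $a=0$. The function $\theta$ extends to an entire function. Its derivative $\theta'(1)$ adds up the effects of single senders, and $\theta''(1)$ adds up their pairwise interactions. The data are the scores together with the positions and marks of the senders in $S$.

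\paragraph{Stereological weights.}
A uniformly rotated copy of $t$ falls in $S$ with probability $\pi_1(t)=\min\{1,\tau/(2|t|)\}$. We use the senders in $B\cap S$ to represent those in $B$. The translate $(B\cap S)+v$, with $v=(2,0,0)$, serves as a control region. Its senders share the receiver's environment but are out of range. Put $\sg(t)=1$ and $\bar t=t$ in the first region, and $\sg(t)=-1$ and $\bar t=t-v$ in the second. Let $w(t)=\sg(t)/\pi_1(\bar t)$ in the two regions and $w(t)=0$ elsewhere. For complex $z$, define
\begin{equation}\label{eq:product}
\widehat\theta(z)=\frac1n\sum_{i=1}^nY_i\prod_{(t,L)\in\Phi}\{1+(z-1)w(t-s_i)\}.
\end{equation}
To estimate the $l$th derivative of $\theta$ at one, we use
\begin{equation}\label{eq:deriv}
\widehat\theta_l=\frac1n\sum_{i=1}^nY_iT_{il},\qquad
T_{il}=\sum_{t_1,\ldots,t_l}\frac{\sg(t_1)\cdots\sg(t_l)}{\pi_l(\bar t_1,\ldots,\bar t_l)},\qquad T_{i0}=1.
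\end{equation}
The sum runs over ordered tuples of distinct senders in the two regions of receiver $i$, with positions relative to $s_i$. Here $\pi_l$ is the probability that all $l$ points fall in $S$ after a uniform rotation. The points are rotated independently for $\cF_{\rm dist}$. They are rotated together for $\cF_{\rm iso}$, in which case we use only $l\le2$.

\paragraph{Identifiability.}
The next proposition describes what a section of fixed thickness determines.

\begin{Pro}[Identifiability from a Section]\label{prop:id}
Suppose $\eta=0$.
\begin{enumerate}
\item[(a)] For responses in $\cF_{\rm dist}$ and every $a\in[0,1]$, $\widehat\theta(a)$ is unbiased for $\theta(a)$, with variance at most $49mn^{-1}\exp\{4N(1-a)^2/\tau\}$.
\item[(b)] For responses in $\cF_{\rm iso}$, $\widehat\theta_1$ and $\widehat\theta_2$ are unbiased for $\theta'(1)$ and $\theta''(1)$.
\item[(c)] There is a tissue with constant sender intensity and responses in $\cF_{\rm iso}$ such that $\Delta_a\ne0$ for every $a<1$, although its data have exactly the same distribution as those of a tissue with no communication.
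\end{enumerate}
\end{Pro}

For distance-based responses, the whole intervention curve is therefore identified even though the exposure is never observed. In part (c), receivers respond to triples of senders that no section through the receiver can contain. Appendix~\ref{app:id} gives the proof.

\section{Minimax Risk}\label{sec:risk}

Let $\cR_{\rm dist}$ be the infimum over estimators of the worst-case value of $\E|\widehat\Delta-\Delta_a|$. The worst case is taken over intensities satisfying \eqref{eq:env} and score distributions with responses in $\cF_{\rm dist}$. Define $\cR_{\rm iso}$ and $\cR_{\rm all}$ likewise. Estimators may depend on $N$, $a$, and $\tau$. The mean score $\bar Y$, which ignores the senders, has error at most $1+7\sqrt{m/n}$. A risk near one thus means that the observed senders are of no help in the worst case.

\paragraph{The exact limit.}
Let $M$ be Poisson with mean $N$. The likelihood ratio of the intervention is $a^Me^{(1-a)N}$, with $0^0=1$. Define its best approximation error by polynomials $P$ of degree at most $k$,
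\begin{equation}\label{eq:Ek}
\cE_k=\cE_k(N,a)=\min_{\deg P\le k}\E\big|a^Me^{(1-a)N}-P(M)\big|\in[0,1].
\end{equation}

\begin{Thm}[Minimax Risk of a Thin Section]\label{thm:risk}
Fix $N>0$, $a\in[0,1)$, and an integer $k\ge0$. There is a constant $C=C(N,a,k)$ such that, for all $n$, $\tau$, $\eta$, and receiver positions,
\begin{equation}\label{eq:main}
\frac{\cE_k}m\Big(1-\sqrt{2n\rho^{k+1}}\Big)\le\cR_{\rm dist}\le\cE_k+C\eta+C\sqrt{\frac m{n\tau^k}}.
\end{equation}
The upper bound also holds for $\cR_{\rm iso}$ if $k\le2$, and for $\cR_{\rm all}$ if $k=0$. For every $n$,
\begin{equation}\label{eq:floor}
\cR_{\rm iso}\ge(\cE_2-C\tau^{1/3})/m,\qquad\cR_{\rm all}\ge(\cE_0-C\tau)/m.
\end{equation}
In particular, if $m=1$, $\eta\to0$, $n\tau^k\to\infty$, and $n\tau^{k+1}\to0$, then
\[
\cR_{\rm dist}\to\cE_k,\qquad\cR_{\rm iso}\to\cE_{\min(k,2)},\qquad\cR_{\rm all}\to\cE_0.
\]
\end{Thm}

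The upper bounds are attained by linear combinations of $\widehat\theta_0,\ldots,\widehat\theta_k$, with coefficients read from the minimizer in \eqref{eq:Ek}. The lower bounds use a constant, known intensity. The one in \eqref{eq:main} uses a response that depends only on the number of senders in range. Allowing arbitrary distance-based responses and an unknown local intensity therefore leaves the limiting risk unchanged. Appendix~\ref{app:risk} gives the proof.

\paragraph{How many derivatives are needed.}
The error $\cE_k$ falls abruptly from one to zero. The location of the fall depends on $N$ and $a$ only through
\[
D=N(1-\sqrt a)^2.
\]

\begin{Pro}[Transition at Degree $2D$]\label{prop:transition}
For all $N>0$, $a\in[0,1)$, and integers $k\ge0$, the following hold.
\begin{enumerate}
\item[(a)] If $k+1\ge2D$, then $\cE_k\le e^{-D}\{2eD/(k+1)\}^{(k+1)/2}$.
\item[(b)] If $0<\epsilon<1$ and $k\le2(1-\epsilon)^2D$, then $\cE_k\ge1-200\,\epsilon^{-1/2}e^{-\epsilon^2D/4}$.
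\item[(c)] If $a=0$ and $N\ge k+1$, then $\cE_k=1$.
\end{enumerate}
\end{Pro}

Part (b) follows from a restricted-range inequality of the kind studied by \citet{saff}. We need constants that do not depend on $N$, and we prove it directly in Appendix~\ref{app:transition}.

The bounds are informative at realistic sample sizes. Consider a knockout with $N=4$, a 5-micrometer section, a range of 100 micrometers, and 3,000 receivers with disjoint ranges. Then $\rho\le0.0375$ and $\cE_3=1$, so \eqref{eq:main} gives $\cR_{\rm dist}\ge0.89$. At the same constant intensity, a complete three-dimensional image would be expected to show about 55 receivers with no sender in range, and their scores would estimate $\theta(0)$ directly.

\paragraph{The sample-size threshold.}
The variance bound in Proposition~\ref{prop:id}(a) is small only when $\log n$ is at least of order $D/\tau$. A truncated estimator needs far fewer receivers. Put $b=1-\sqrt a$, and define
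\begin{equation}\label{eq:trunc}
e^{Nu^2}\,\widehat\theta\{(1+u)^2\}=\sum_{l\ge0}\widehat h_lu^l,
\qquad
\widetilde\Delta_k=\bar Y-e^{-D}\sum_{l=0}^k\widehat h_l(-b)^l.
\end{equation}
Without truncation this would equal $\bar Y-\widehat\theta(a)$.

\begin{Thm}[Sharp Threshold]\label{thm:threshold}
Fix $0<\epsilon<1$. Consider any sequence of problems in which $m$ is bounded and $D\to\infty$. The parameters $N$, $a$, $\tau$, and $\eta$ may all vary.
\begin{enumerate}
\item[(a)] If $n\ge(e^{18}/\tau)^{(2+\epsilon)D}$ and $(1-a)\eta\to0$, then $\cR_{\rm dist}\to0$. The estimator $\widetilde\Delta_k$ with $k=\lfloor(2+\epsilon)D\rfloor$ is uniformly consistent.
\item[(b)] If $n\le\tau^{-(2-\epsilon)D}$, then $\liminf m\cR_{\rm dist}\ge1$, even if the intensity is constant and known.
\item[(c)] If $(1-a)\eta\ge c$ for a constant $c\in(0,1]$, then $\liminf m\cR_{\rm dist}\ge\frac12\tanh(c/2)$, even if the whole tissue is observed.
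\end{enumerate}
\end{Thm}

As $\tau\to0$, parts (a) and (b) meet at
\[
\log n=\{2+o(1)\}\,N(1-\sqrt a)^2\log(1/\tau).
\]
A complete knockout thus requires $\tau^{-\{2+o(1)\}N}$ receivers. Part (c) shows that the condition on the environment in part (a) cannot be weakened. It quantifies the known fact that a shared field varying at the scale of the signal can imitate communication \citep{paciorek,asiaee}.

The responses behind part (b) can be taken uniformly close to a step function of the number of senders, as for a saturating pathway. Below the threshold, their sections are asymptotically indistinguishable from those of a tissue with no communication. Part (a) remains true when only planar coordinates are recorded, provided that $(1-a)N\tau^2\to0$. Appendix~\ref{app:threshold} proves the theorem and both remarks.

\section{Discussion}

A section is much more informative about small interventions than about large ones. With a locally constant Poisson intensity and isotropic responses, single-sender effects and pairwise interactions can be estimated without bias. A knockout effect requires more structure. Even for distance-based responses, its worst-case cost is exponential in the number of senders in range, with a base that grows as the section becomes thinner.

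This distinction matters when interpreting a weak association, such as the VEGFA result of \citet{ni}. If the response is linear in exposure, a small slope implies a correspondingly small knockout effect. Without such an assumption, the same finding is compatible with a strong response that unobserved senders have already saturated. Our lower bounds concern the worst case, and a correctly specified parametric model can do better.

The model has limitations. It treats cells as points, places receivers on the central plane, and assumes a known bound on the range. The estimators rely on the Poisson assumption, which is most plausible when ligand-expressing cells are sparse. The lower bounds persist in any larger model, but they lose a factor of $m$ when ranges overlap. We do not know whether densely packed receivers, which share unobserved senders, can beat the threshold. For fixed $\tau$, Theorem~\ref{thm:threshold} places the critical value of $\log n/(2D)$ between $\log(1/\tau)$ and $\log(1/\tau)+18$. Its exact value remains open.

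\begin{thebibliography}{99}\small

\bibitem[Asiaee et~al.(2026)]{asiaee}
A.~Asiaee, S.~Ma, and H.~Sarkar. Disentangling the causal roles of cell state and abundance in spatial omics. arXiv:2612.11625, 2026.

\bibitem[Baddeley and Jensen(2005)]{baddeley}
A.~Baddeley and E.~B.~V. Jensen. \emph{Stereology for Statisticians}. Chapman \& Hall/CRC, 2005.

\bibitem[Bargmann(1961)]{bargmann}
V.~Bargmann. On a Hilbert space of analytic functions and an associated integral transform, Part I. \emph{Communications on Pure and Applied Mathematics}, 14:187--214, 1961.

\bibitem[Chandrasekhar and Lewis(2016)]{chandrasekhar}
A.~G. Chandrasekhar and R.~Lewis. Econometrics of sampled networks. Working paper, 2016.

\bibitem[Cortez-Rodriguez et~al.(2023)]{cortez}
M.~Cortez-Rodriguez, M.~Eichhorn, and C.~L. Yu. Exploiting neighborhood interference with low-order interactions under unit randomized design. \emph{Journal of Causal Inference}, 11, 2023.

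\bibitem[Datta and Stein(2025)]{datta}
A.~Datta and M.~L. Stein. Infill consistent estimability of the regression slope between Gaussian random fields under spatial confounding. arXiv:2506.09267, 2025.

\bibitem[Druckenmiller and Hsiang(2018)]{druckenmiller}
H.~Druckenmiller and S.~Hsiang. Accounting for unobservable heterogeneity in cross section using spatial first differences. NBER Working Paper 25177, 2018.

\bibitem[Good and Toulmin(1956)]{good}
I.~J. Good and G.~H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. \emph{Biometrika}, 43:45--63, 1956.

\bibitem[Harlev et~al.(2026)]{harlev}
I.~Harlev, T.~Oukhanov, R.~Ben-Uri, L.~Keren, and S.~Bagon. Sampling-aware 3D spatial analysis in multiplexed imaging. arXiv:2604.07890, 2026.

\bibitem[Hu et~al.(2022)]{hu}
Y.~Hu, S.~Li, and S.~Wager. Average direct and indirect causal effects under interference. \emph{Biometrika}, 109:1165--1172, 2022.

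\bibitem[Jensen(1998)]{jensen}
E.~B.~V. Jensen. \emph{Local Stereology}. World Scientific, 1998.

\bibitem[Kandiros et~al.(2026)]{kandiros}
V.~Kandiros, C.~Harshaw, and F.~S\"avje. A design-based minimax theory for network experiments. arXiv:2608.04909, 2026.

\bibitem[Last and Penrose(2017)]{last}
G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem[Lepski et~al.(1999)]{lepski}
O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113:221--253, 1999.

\bibitem[Ma et~al.(2026)]{ma}
J.~Ma et~al. Beyond the section plane: Robust 3D reconstruction of multiplex immunofluorescence exposes limitations of 2D spatial cell statistics. arXiv:2611.28905, 2026.

\bibitem[Moitra and Saks(2013)]{moitra}
A.~Moitra and M.~Saks. A polynomial time algorithm for lossy population recovery. In \emph{IEEE Symposium on Foundations of Computer Science}, 2013.

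\bibitem[Ni(2026)]{ni}
Y.~Ni. CASPER: Discovering spatially resolved causal cell-cell communications. arXiv:2611.31108, 2026.

\bibitem[Orlitsky et~al.(2016)]{orlitsky}
A.~Orlitsky, A.~T. Suresh, and Y.~Wu. Optimal prediction of the number of unseen species. \emph{Proceedings of the National Academy of Sciences}, 113:13283--13288, 2016.

\bibitem[Paciorek(2010)]{paciorek}
C.~J. Paciorek. The importance of scale for spatial-confounding bias and precision of spatial regression estimators. \emph{Statistical Science}, 25:107--125, 2010.

\bibitem[Papadogeorgou et~al.(2022)]{papadogeorgou}
G.~Papadogeorgou, K.~Imai, J.~Lyall, and F.~Li. Causal inference with spatio-temporal data: Estimating the effects of airstrikes on insurgent violence in Iraq. \emph{Journal of the Royal Statistical Society, Series B}, 84:1969--1999, 2022.

\bibitem[Pentimalli et~al.(2025)]{pentimalli}
T.~M. Pentimalli et~al. Combining spatial transcriptomics and ECM imaging in 3D for mapping cellular interactions in the tumor microenvironment. \emph{Cell Systems}, 16:101261, 2025.

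\bibitem[Polyanskiy et~al.(2017)]{polyanskiy}
Y.~Polyanskiy, A.~T. Suresh, and Y.~Wu. Sample complexity of population recovery. In \emph{Conference on Learning Theory}, 2017.

\bibitem[Saff and Totik(1997)]{saff}
E.~B. Saff and V.~Totik. \emph{Logarithmic Potentials with External Fields}. Springer, 1997.

\bibitem[Tang et~al.(2026)]{tang}
T.~Tang, X.~Li, and B.~Li. Identifiability of treatment effects with unobserved spatially varying confounders. arXiv:2602.23291, 2026.

\bibitem[Wu and Yang(2016)]{wu}
Y.~Wu and P.~Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Transactions on Information Theory}, 62:3702--3720, 2016.

\bibitem[Yapp et~al.(2025)]{yapp}
C.~Yapp et~al. Highly multiplexed 3D profiling of cell states and immune niches in human tumors. \emph{Nature Methods}, 22:2180--2193, 2025.

\end{thebibliography}

\clearpage
\appendix
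\begin{center}
{\Large\bfseries Supplementary Material}
\end{center}

\section{Moments of the Estimators}\label{app:moments}

\paragraph{Poisson functionals.}
Let $F$ be a measurable function on finite configurations of a space $\X$, with $|F|\le1$. For a finite complex measure $\nu$ on $\X$, define
\[
\Psi(\nu)=e^{-\nu(\X)}\sum_{j\ge0}\frac1{j!}\int F(x_1,\ldots,x_j)\,d\nu^{\otimes j}.
\]
If $\nu\ge0$, this is the mean of $F$ under the Poisson process with intensity measure $\nu$. In general,
\begin{equation}\label{eq:growth}
|\Psi(\nu)|\le\exp\{\|\nu\|-\operatorname{Re}\nu(\X)\}.
\end{equation}
Let $\Phi$ be Poisson with finite intensity measure $\mu$, and put $g(x)=\E F(\Phi\cup x)$ for a finite configuration $x$. Expanding $(\mu+\nu)^{\otimes j}$ gives
\[
\Psi(\mu+\nu)=e^{-\nu(\X)}\sum_{j\ge0}\frac1{j!}\int g\,d\nu^{\otimes j}.
\]
Since $|g|\le1$, it follows that
\begin{equation}\label{eq:perturb}
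|\Psi(\mu+\nu)-\Psi(\mu)|\le e^{2\|\nu\|}-1.
\end{equation}
Taking $\nu=(z-1)\mu$ and differentiating gives the standard perturbation formula
\begin{equation}\label{eq:russo}
\frac{d^l}{dz^l}\Psi(z\mu)\Big|_{z=1}=\int\mathsf Dg\,d\mu^{\otimes l},
\qquad
\mathsf Dg(x_1,\ldots,x_l)=\sum_{A\subset\{1,\ldots,l\}}(-1)^{l-|A|}g(x_A).
\end{equation}
We also use the multivariate Mecke equation \citep[Chapter~4]{last}. It states that the sum of an integrable $u(x_1,\ldots,x_l,\Phi)$ over ordered tuples of distinct points of $\Phi$ has mean $\int\E u(x,\Phi\cup x)\,d\mu^{\otimes l}(x)$.

\paragraph{Reduction to one receiver.}
Each summand in \eqref{eq:product} or \eqref{eq:deriv} involves only senders within distance 3 of its receiver. Summands for receivers more than 6 apart are therefore uncorrelated. By comparing areas, a disc of radius 6 contains at most 49 points that are pairwise more than 2 apart, and hence at most $49m$ receivers. The variance of each average is thus at most $49m/n$ times the largest second moment of a summand. In the next two proofs we consider one receiver, place it at the origin, and drop its index.

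\begin{Lem}\label{lem:product}
For responses in $\cF_{\rm dist}$, $z\in\mathbb C$, and $a\in[0,1]$,
\begin{align*}
|\E\widehat\theta(z)|&\le\exp\{N(|z|-\operatorname{Re}z)+6\eta|z-1|\},\\
|\E\widehat\theta(a)-\theta(a)|&\le e^{6(1-a)\eta}-1,\\
\Var\widehat\theta(z)&\le49mn^{-1}\exp\{4\eta|z-1|+4N|z-1|^2/\tau\}.
\end{align*}
\end{Lem}

\begin{proof}
Let $\X$ be the space of pairs of a distance and a mark. Let $\mu$ and $\tilde\mu$ be the images on $\X$ of $\Lambda$ and $w\Lambda$, both restricted to $B$. The receiver contributes $\Psi(a\mu)$ to $\theta(a)$. The average of $w$ over any centered sphere of radius less than one equals one. Hence $\tilde\mu=\mu$ when the intensity is constant, and in that case $\xi=\int w\,d\Lambda$ is zero. Each of the two regions contributes $|B|$ to $\int|w|$, so \eqref{eq:env} gives in general
\[
\|\mu\|\le N,\qquad\|\tilde\mu-\mu\|\le2\eta,\qquad|\xi|\le2\eta.
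\]
Let $W(z)$ be the product in \eqref{eq:product}. Use the identity $\E\prod_{\Phi}(1+u)=\exp\int u\,d\Lambda$ outside $B$, and the definition of $\Psi$ inside $B$. This gives
\[
\E\{YW(z)\}=e^{(z-1)\xi}\,\Psi\{z\mu+(z-1)(\tilde\mu-\mu)\}.
\]
The first bound follows from \eqref{eq:growth}. The second follows from \eqref{eq:perturb} with base measure $a\mu$. Finally,
\[
\E|W(z)|^2=\exp\Big\{2\xi\operatorname{Re}(z-1)+|z-1|^2\int w^2\,d\Lambda\Big\},
\]
and $\int w^2\,d\Lambda\le4N/\tau$ because $|w|\le2/\tau$ and $\int|w|\,d\Lambda\le2N$.
\end{proof}

\begin{Lem}\label{lem:deriv}
Suppose that the responses are in $\cF_{\rm dist}$, or that they are in $\cF_{\rm iso}$ and $l\le2$. Then, for a constant $C=C(N,l)$,
\[
|\E\widehat\theta_l-\theta^{(l)}(1)|\le C\eta,\qquad\Var\widehat\theta_l\le Cm/(n\tau^l).
\]
For $l=0$ this holds for all responses.
\end{Lem}

\begin{proof}
The case $l=0$ is immediate. For independent rotations, $\pi_l\ge(\tau/2)^l$ on $B^l$. For a common rotation, note that two points and the origin lie in a plane, with unit normal $\omega$ say. A centered slab of thickness $\tau$ contains both points whenever its normal is within distance $\tau/2$ of $\omega$. This event has probability $\tau^2/16$, so $\pi_2\ge\tau^2/16$.

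Now let $\X$ be the space of marked points in $B$. The Mecke equation gives
\begin{equation}\label{eq:mecke}
\E(YT_l)=\int\frac{\sg(t_1)\cdots\sg(t_l)}{\pi_l(\bar t_1,\ldots,\bar t_l)}\,g(x\cap B)\,d\Lambda^{\otimes l}(x),
\end{equation}
where each $x_j=(t_j,L_j)$ ranges over the two regions. Suppose first that the intensity is constant. Translating the control points back to $B\cap S$ turns \eqref{eq:mecke} into the integral of $\mathsf Dg/\pi_l$ over $(B\cap S)^l$. Both $\mathsf Dg$ and $\pi_l$ are invariant under the rotations that define $\pi_l$. For any bounded invariant function $u$, averaging over these rotations gives
\[
\int_{(B\cap S)^l}\frac u{\pi_l}\,dt=\int_{B^l}u\,dt.
\]
Hence \eqref{eq:mecke} equals \eqref{eq:russo}.

In general, replace $\Lambda(t,\cdot)$ by $\Lambda(0,\cdot)$. Coupling the two Poisson processes shows that $g$ changes uniformly by at most $2\eta$. The product of $l$ mark intensities changes in norm by at most $lN^{l-1}\eta/|B|^l$. The absolute value of the weight in \eqref{eq:mecke} has Lebesgue integral $(2|B|)^l$. Thus \eqref{eq:mecke} and \eqref{eq:russo} each change by at most $C\eta$, which proves the bias bound.

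The number $J$ of senders in the two regions is Poisson with mean at most $2N\tau$. Therefore $\E\{J(J-1)\cdots(J-l+1)\}^2\le C\tau^l$. Together with the lower bounds on $\pi_l$, this gives $\E T_l^2\le C\tau^{-l}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:id}}\label{app:id}

Parts (a) and (b) are Lemmas~\ref{lem:product} and~\ref{lem:deriv} with $\eta=0$. Part (c) and the later lower bounds use the following construction.

\paragraph{Test tissues.}
Give all senders the same mark and the constant intensity $\lambda=N/|B|$. Choose a maximal set of receivers that are pairwise more than 2 apart. It has $n'\ge n/m$ members. Given a response $F$, let the chosen receivers have scores in $\{-1,1\}$ with mean $F(\Phi_i)$, and let the other scores be zero. We call this the test tissue for $F$. The choice $F=0$ is a tissue with no communication. Below, $\Phi$ denotes the senders in $B$, $M$ is their number, and $\E_a$ denotes expectation under intensity $a\lambda$.

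\begin{Lem}\label{lem:lecam}
Suppose that $\E F=0$ and $\E[\{\E(F\mid\Phi\cap S)\}^2]\le\gamma\le1$. The data distributions of the test tissues for $F$, $-F$, and $0$ are pairwise within total variation distance $\sqrt{2n\gamma}$. The minimax risk over any class containing these three responses is at least $m^{-1}|\E_aF|(1-\sqrt{2n\gamma})$.
\end{Lem}

\begin{proof}
The observed senders have the same law in all three tissues. Given them, the chosen scores under $\pm F$ are independent with means $\pm g_i$, where the $g_i$ are independent copies of $\E(F\mid\Phi\cap S)$. The Hellinger affinity between the tissues for $F$ and $-F$ is $\{\E(1-g_1^2)^{1/2}\}^{n'}\ge(1-\gamma)^n$. The same bound holds for $\pm F$ and $0$, because $(\sqrt{1+g}+\sqrt{1-g})/2\ge\sqrt{1-g^2}$. Each total variation distance is therefore at most $\{1-(1-\gamma)^{2n}\}^{1/2}\le\sqrt{2n\gamma}$.

The effects under $\pm F$ are $\mp\delta$, with $\delta=(n'/n)\E_aF$. Since $|\widehat\Delta-\delta|+|\widehat\Delta+\delta|\ge2|\delta|$, the average of the two risks is at least $|\delta|$ times one minus the total variation distance.
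\end{proof}

Call three points of $B$ \emph{flat} if some rotation moves all three into $S$.

\begin{Lem}\label{lem:invisible}
Let $G$ be a bounded, rotation-invariant function that vanishes on every configuration containing a flat triple. Put $g(x)=\E G(\Phi\cup x)$. There is a rotation-invariant function $H$, supported on configurations of at most two points, with $\|H\|_\infty\le C(N)\sup_{|x|\le2}|g(x)|$, such that $F=G-H$ satisfies
\[
\E F(\Phi\cup x)=0\quad\text{for }|x|\le2,\qquad\E(F\mid\Phi\cap S)=0.
\]
\end{Lem}

\begin{proof}
For $|x|\le2$, the equation $\E H(\Phi\cup x)=g(x)$ reads
\[
H(x)+\sum_{j=1}^{2-|x|}\frac{\lambda^j}{j!}\int_{B^j}H(x\cup y)\,dy=e^Ng(x).
\]
Solving it successively for $|x|=2,1,0$ gives $H$, its invariance, and its bound.

For $x\subset B\cap S$, let $f(x)=\E F\{x\cup(\Phi\setminus S)\}$, so that $\E(F\mid\Phi\cap S)=f(\Phi\cap S)$. If $|x|\ge3$, then $x$ contains a flat triple and $f(x)=0$. If $|x|\le2$, then
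\[
0=\E F(\Phi\cup x)=\E f\{x\cup(\Phi\cap S)\}.
\]
The right side is $e^{-\rho N}f(x)$ plus integrals of $f$ over larger configurations. Downward induction on $|x|$ gives $f=0$.
\end{proof}

To prove part (c), let $G$ indicate that the configuration consists of exactly three points that are not flat. Such triples have positive measure. Indeed, every unit vector has a coordinate of size at least $1/\sqrt3>\tau/2$, so no triple close to the three coordinate vectors is flat. Take $F$ from Lemma~\ref{lem:invisible} and rescale it into $[-1,1]$. By Lemma~\ref{lem:lecam} with $\gamma=0$, its test tissue has the same data distribution as a tissue with no communication.

Because $F$ vanishes on configurations of more than three points, $\E_zF=e^{-zN}P(z)$ for a cubic $P$. The leading coefficient comes from $G$ and is positive. By \eqref{eq:russo} and Lemma~\ref{lem:invisible}, $\E_zF$ has a triple zero at $z=1$. Hence $P(z)=c(z-1)^3$ with $c>0$, and $\Delta_a\ne0$ for every $a<1$. \qed

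\section{Proof of Theorem~\ref{thm:risk}}\label{app:risk}

Let $\po_\lambda$ be the Poisson probability mass function with mean $\lambda$. The Charlier polynomials are defined by
\begin{equation}\label{eq:charlier}
z^je^{-(z-1)\lambda}=\sum_{l\ge0}\chi_l(j;\lambda)\frac{(z-1)^l}{l!}.
\end{equation}
The polynomial $\chi_l$ has degree $l$. These polynomials form an orthogonal basis of $L^2(\po_\lambda)$, with squared norms $l!\lambda^l$. Let $V_k\subset\ell^1$ be the space of sequences $P\po_N$ with $\deg P\le k$. By \eqref{eq:charlier}, $V_k$ is spanned by the derivatives of $\po_{zN}$ at $z=1$ of orders $0,\ldots,k$. The number $\cE_k$ is the $\ell^1$ distance from $\po_{aN}$ to $V_k$. The Hahn--Banach theorem gives
\begin{equation}\label{eq:dual}
\cE_k=\max\Big\{\sum_jF(j)\po_{aN}(j):\ \|F\|_\infty\le1,\ \sum_jF(j)f(j)=0\text{ for all }f\in V_k\Big\}.
\end{equation}

\paragraph{Upper bounds.}
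For each receiver, enlarge the sender process in its range to total intensity $N$ by adding dummy points that the response ignores. Conditioning on the total number of points and averaging over receivers gives
\[
\theta(z)=\sum_j\bar F(j)\po_{zN}(j),\qquad|\bar F|\le1.
\]
Write a nearest point of $V_k$ to $\po_{aN}$ as $\sum_{l\le k}\alpha_l\,\partial_z^l\po_{zN}|_{z=1}$. The coefficients depend only on $N$, $a$, and $k$, and
\[
\Big|\theta(a)-\sum_{l\le k}\alpha_l\theta^{(l)}(1)\Big|\le\cE_k.
\]
Lemma~\ref{lem:deriv}, applied to $\widehat\Delta=\bar Y-\sum_{l\le k}\alpha_l\widehat\theta_l$, gives all three upper bounds.

\paragraph{Lower bound for distance-based responses.}
Let $F_0$ be feasible in \eqref{eq:dual}, and use the response $F_0(M)$. Its Charlier expansion has the form $F_0=\sum_{l>k}\beta_l\chi_l(\cdot\,;N)$. Let $J$ count the senders in $B\cap S$. Then $M-J$ is Poisson with mean $(1-\rho)N$ and is independent of $\Phi\cap S$. Taking conditional expectations in \eqref{eq:charlier} gives $\E\{\chi_l(M;N)\mid\Phi\cap S\}=\chi_l(J;\rho N)$. Consequently
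\begin{equation}\label{eq:contract}
\E[\{\E(F_0(M)\mid\Phi\cap S)\}^2]=\sum_{l>k}\beta_l^2\,l!(\rho N)^l\le\rho^{k+1}\E F_0(M)^2\le\rho^{k+1}.
\end{equation}
Lemma~\ref{lem:lecam} with a maximizer of \eqref{eq:dual} proves the lower bound in \eqref{eq:main}.

\paragraph{Lower bound for isotropic responses.}
Let $F_0$ maximize \eqref{eq:dual} for $k=2$. For $l\le2$, the sequence $j\mapsto\po_N(j-l)$ lies in $V_2$, so $\E F_0(M+l)=0$. Put $\epsilon=\tau^{1/3}$. Call a configuration \emph{regular} if all of its points, pairs, and triples satisfy, respectively,
\[
|t|>\epsilon,\qquad|t\times t'|>\epsilon^2,\qquad|\det(t,t',t'')|>2\epsilon^3.
\]
Expanding the determinant along the third coordinate shows that a flat triple has $|\det|\le3\tau/2$. A regular configuration therefore contains no flat triple.

Add a uniform point of $B$ to a regular configuration of $j$ points. Regularity can fail only if the new point lies within $\epsilon$ of the origin, within $\epsilon$ of a line through the origin and an old point, or within $2\epsilon$ of a plane through the origin and two old points. This has probability at most $C(1+j)^2\epsilon$. Adding the points of $\Phi$ one at a time gives
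\[
\Pr(\Phi\cup x\text{ is not regular})\le C(N)\epsilon\qquad\text{for regular }x\text{ with }|x|\le2.
\]

Let $G$ equal $F_0$ of the number of points on regular configurations, and zero otherwise. For $|x|\le2$, the function $g(x)=\E G(\Phi\cup x)$ vanishes if $x$ is not regular. If $x$ is regular, $g(x)$ is within $C\epsilon$ of $\E F_0(M+|x|)=0$. Lemma~\ref{lem:invisible} thus gives a correction with $\|H\|_\infty\le C\epsilon$. The response $F=(G-H)/(1+\|H\|_\infty)$ belongs to $\cF_{\rm iso}$ and satisfies $\E(F\mid\Phi\cap S)=0$. Thinning preserves regularity, so $\E_aF\ge\cE_2-C\epsilon$. Lemma~\ref{lem:lecam} with $\gamma=0$ gives the first bound in \eqref{eq:floor}.

\paragraph{Lower bound for arbitrary responses.}
Let $F_0$ maximize \eqref{eq:dual} for $k=0$, and let $M'=M-J$. Put $c=\E F_0(M')$ and $F=\{F_0(M')-c\}/(1+|c|)$. Then $\E(F\mid\Phi\cap S)=0$. Since $\Pr(M'\ne M)\le\rho N$, we have $|c|\le2\rho N$ and $\E_aF\ge\cE_0-C\tau$. Lemma~\ref{lem:lecam} gives the second bound in \eqref{eq:floor}.

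The conditions of the limit statement force $\tau\to0$. The three limits now follow from the bounds and from $\cR_{\rm dist}\le\cR_{\rm iso}$. \qed

\section{Proof of Proposition~\ref{prop:transition}}\label{app:transition}

Recall that $b=1-\sqrt a$ and $D=Nb^2$. The substitution $z=(1+u)^2$ gives $|z|-\operatorname{Re}z=2(\operatorname{Im}u)^2$, and hence
\begin{equation}\label{eq:subst}
\operatorname{Re}(u^2)+|z|-\operatorname{Re}z=|u|^2.
\end{equation}

\paragraph{Part (a).}
Let $F$ be feasible in \eqref{eq:dual}, and put $\psi(z)=\sum_jF(j)\po_{zN}(j)$. This entire function vanishes to order $k+1$ at $z=1$ and satisfies $|\psi(z)|\le e^{N(|z|-\operatorname{Re}z)}$. By \eqref{eq:subst}, $h(u)=e^{Nu^2}\psi\{(1+u)^2\}$ satisfies $|h(u)|\le e^{N|u|^2}$, and it vanishes to order $k+1$ at zero. Schwarz's lemma on the disc of radius $r=\{(k+1)/(2N)\}^{1/2}\ge b$ gives
\[
|\psi(a)|=e^{-D}|h(-b)|\le e^{-D}(b/r)^{k+1}e^{Nr^2}=e^{-D}\{2eD/(k+1)\}^{(k+1)/2}.
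\]

\paragraph{Part (b).}
Put $x=\sqrt N$, $r=(1-\epsilon)\sqrt D$, and $d=\epsilon\sqrt D/2$. Then $k\le2r^2$ and $x-r\ge2d$. We may assume $d\ge1$, since otherwise the asserted bound is negative. Let $I=\{j:\sqrt j\le x-r-d\}$. We first show that
\begin{equation}\label{eq:range}
\sum_{j\in I}|f(j)|\le\delta\|f\|_1\quad\text{for all }f\in V_k,\qquad\delta=64\,\epsilon^{-1/2}e^{-d^2}.
\end{equation}

\emph{Step 1: a transform.} We encode $f$ as an even entire function, in the spirit of \citet{bargmann}. Let $\omega_j=\binom{2j}j4^{-j}$ and
\[
G_f(\zeta)=\sum_{j\ge0}\frac{f(j)}{j!\,\omega_j}\zeta^{2j}.
\]
Put $\gamma_0=1$ and $\gamma_j=j!\,\omega_j(e/j)^j$ for $j\ge1$. The bounds $\sqrt{2\pi j}\le j!(e/j)^j\le e\sqrt j$ and $1/(2\sqrt j)\le\omega_j\le1/\sqrt{\pi j}$ give $1\le\gamma_j\le2$. Since $|\zeta|^{2j}e^{-|\zeta|^2}\le(j/e)^j$, we obtain
\begin{equation}\label{eq:fwd}
|G_f(\zeta)|\le\|f\|_1e^{|\zeta|^2}.
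\end{equation}
Cauchy's formula on the circle of radius $\sqrt j$ gives
\begin{equation}\label{eq:back}
|f(j)|\le\frac2{2\pi}\int_{-\pi}^\pi e^{-j}|G_f(\sqrt je^{i\phi})|\,d\phi.
\end{equation}
For $f=\po_{y^2}$, direct summation gives $G_f(\zeta)=e^{-y^2}\cosh(2y\zeta)$. The space $V_k$ is spanned by the derivatives of $\po_{y^2}$ at $y=x$ of orders at most $k$. For $f\in V_k$ there is therefore a polynomial $Q$ of degree at most $k$ such that
\[
G_f(\zeta)=H(\zeta)+H(-\zeta),\qquad H(\zeta)=Q(\zeta-x)e^{2x\zeta-x^2}.
\]
Note that $|H(\zeta)|e^{-|\zeta|^2}=|Q(u)|e^{-|u|^2}$ with $u=\zeta-x$.

\emph{Step 2: localization.} Let $A=\max_u|Q(u)|e^{-|u|^2}$. The maximum principle for $Q(u)/u^k$ outside the disc of radius $r$ shows that, for $|u|\ge r$,
\begin{equation}\label{eq:bw}
|Q(u)|e^{-|u|^2}\le A(|u|/r)^{2r^2}e^{r^2-|u|^2}\le Ae^{-(|u|-r)^2}.
\end{equation}
The last step uses $\log s\le s-1$. Thus $A$ is attained at some $u_*$ with $|u_*|\le r$. Put $\zeta_*=x+u_*$. Then $|-\zeta_*-x|-r\ge2(x-r)\ge4d$. By \eqref{eq:fwd} and \eqref{eq:bw},
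\[
\|f\|_1\ge|G_f(\zeta_*)|e^{-|\zeta_*|^2}\ge A(1-e^{-16d^2})\ge A/2.
\]

\emph{Step 3: the coefficients in $I$.} For $j\in I$, put $g_j=x-r-\sqrt j\ge d$ and $\zeta=\sqrt je^{i\phi}$ with $|\phi|\le\pi$. Then
\[
|\zeta-x|^2=(g_j+r)^2+4x\sqrt j\sin^2(\phi/2)\ge(g_j+r)^2+4j\phi^2/\pi^2.
\]
For $s\ge(g_j+r)^2$, the function $s\mapsto(\sqrt s-r)^2$ has slope at least $g_j/(g_j+r)\ge d/(d+r)\ge\epsilon/2$. Hence
\[
(|\zeta-x|-r)^2\ge g_j^2+2\epsilon j\phi^2/\pi^2.
\]
The functions $|H(\zeta)|$ and $|H(-\zeta)|$ have the same average on the circle. Inserting \eqref{eq:bw} into \eqref{eq:back} and bounding the Gaussian integral gives
\[
|f(j)|\le4A\{\epsilon\max(j,1)\}^{-1/2}e^{-g_j^2}.
\]
Group the indices according to the integer $l\ge0$ with $d+l\le g_j<d+l+1$. Within a group, $\sqrt j$ ranges over an interval of length one, so $\sum\max(j,1)^{-1/2}\le4$. Also $\sum_le^{-(d+l)^2}\le2e^{-d^2}$. Together with $A\le2\|f\|_1$, this proves \eqref{eq:range}.

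\emph{Step 4: the response.} By \eqref{eq:range} and the Hahn--Banach theorem, there is a sequence $c$ with $\|c\|_\infty\le\delta$ such that $\sum_jc(j)f(j)=\sum_{j\in I}f(j)$ for all $f\in V_k$. Thus
\begin{equation}\label{eq:step}
F=(\mathbf 1_I-c)/(1+\delta)
\end{equation}
is feasible in \eqref{eq:dual}. We have $x-r-d=\sqrt{aN}+d$. The Chernoff bound $\sum_{j>y^2}\po_\lambda(j)\le e^{-(y-\sqrt\lambda)^2}$, valid for $y\ge\sqrt\lambda$, then gives $\po_{aN}(I)\ge1-e^{-d^2}$. Therefore
\[
\cE_k\ge\sum_jF(j)\po_{aN}(j)\ge\frac{1-e^{-d^2}-\delta}{1+\delta}\ge1-3\delta.
\]

\paragraph{Part (c).}
Let $F(j)=(-1)^j\binom{k+1}jj!/N^j$. Then $F(0)=1$, and $|F|\le1$ because $N\ge k+1$. For a polynomial $P$, the sum $\sum_jF(j)P(j)\po_N(j)$ is a multiple of the $(k+1)$st difference of $P$. It vanishes when $\deg P\le k$, so \eqref{eq:dual} gives $\cE_k(N,0)=1$. \qed

\section{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}

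\paragraph{Part (a).}
We may assume $(1-a)\eta\le1$. Since $b\le1-a$, this gives $b\eta\le1$. Let $h(u)=e^{Nu^2}\E\widehat\theta\{(1+u)^2\}$. By Cauchy's formula and Fubini's theorem, its Taylor coefficients are $h_l=\E\widehat h_l$. Lemma~\ref{lem:product} and \eqref{eq:subst} give
\[
|h(u)|\le\exp\{N|u|^2+6\eta|u|(2+|u|)\}.
\]
Put $\kappa=1+\epsilon/2$. On the circle $|u|=b\sqrt\kappa$ we have $|u|(2+|u|)\le4b$, so $|h_l|b^l\le\kappa^{-l/2}e^{\kappa D+24}$. The full series satisfies $e^{-D}h(-b)=\E\widehat\theta(a)$, and $k+1\ge2\kappa D$. The bias of $\widetilde\Delta_k$ is therefore at most
\[
e^{6(1-a)\eta}-1+e^{-D}\sum_{l>k}|h_l|b^l
\le e^{6(1-a)\eta}-1+C_\epsilon e^{-D(\kappa\log\kappa-\kappa+1)},
\]
which tends to zero.

For the variance we use the smaller circle $|u|=b\sqrt\tau$. There $|(1+u)^2-1|\le3b\sqrt\tau$ and $|e^{Nu^2}|\le e^D$. Lemma~\ref{lem:product} bounds the standard deviation of $\widehat\theta\{(1+u)^2\}$ by $7\sqrt{m/n}\,e^{6+18D}$. By Cauchy's formula and Minkowski's inequality, the standard deviation of $e^{-D}b^l\widehat h_l$ is at most $\tau^{-l/2}$ times this quantity. The truncated sum in \eqref{eq:trunc} thus has standard deviation at most
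\[
7(k+1)\tau^{-k/2}e^{6+18D}\sqrt{m/n}\le7e^6(k+1)\sqrt m\,e^{-9\epsilon D}\to0.
\]
The standard deviation of $\bar Y$ is at most $7\sqrt{m/n}$, which also tends to zero. All of these bounds are uniform over the model.

\paragraph{Part (b).}
Take $k=\lfloor(2-\epsilon)D\rfloor$. Since $\rho\le3\tau/4$, we have $n\rho^{k+1}\le(3/4)^{k+1}\to0$. Also $k\le2(1-\epsilon/4)^2D$, so Proposition~\ref{prop:transition}(b) gives $\cE_k\to1$. The lower bound in \eqref{eq:main} contains no unspecified constant and uses a known constant intensity. It proves the claim.

The same conclusion follows from the response \eqref{eq:step}, which is uniformly within $2\delta\to0$ of the step function $\mathbf 1_I$. By \eqref{eq:contract} and Lemma~\ref{lem:lecam}, the total variation distance between its data and those of a tissue with no communication tends to zero.

\paragraph{Part (c).}
Put $N_0=N/2$ and $\delta=c/\{(1-a)N\}$. Then $\delta\le1/D$ and $\delta^2N\le1/D$, so both tend to zero. Choose $n'\ge n/m$ receivers with disjoint ranges, and give each an independent uniform sign $\sigma_i$. Let the sender intensity be $N_0(1+\delta\sigma_i)/|B|$ in the range of chosen receiver $i$, and $N_0/|B|$ elsewhere. Condition \eqref{eq:env} holds for every choice of signs, because $2\delta N_0\le\eta$. Given all senders in the tissue, the signs are independent with means $T(M_i)$, where $M_i$ is the number of senders in range and
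\[
T(j)=\tanh(j\operatorname{artanh}\delta-\delta N_0).
\]

Consider two models in which the other receivers have score zero. In the first, $Y_i=\sigma_i$, so there is no communication and $\Delta_a=0$. In the second, the scores $Y_i\in\{-1,1\}$ are independent given the senders and signs, with means $T(M_i)$. After averaging over the signs, the scores and the complete sender process have the same joint distribution in both models.

Suppose a fraction $z\in[0,1]$ of the senders is active. For either sign, the argument of the hyperbolic tangent in $T(M_i)$ has mean $-(1-z)\delta N_0+O(\delta^2N)$ and variance $O(\delta^2N)$. Since $(1-a)\delta N_0=c/2$, the second model has
\[
\Delta_a=(n'/n)\{\tanh(c/2)+o(1)\}
\]
uniformly over the signs. The average of the two Bayes risks of any estimator is at least half of this value. \qed

\paragraph{Planar coordinates.}
Suppose that depth is not recorded, and let $q(t)=(t_1^2+t_2^2)^{1/2}$. Use the weight $2q(t)/\tau$ on the cylinder $\{t\in S:q(t)\le1\}$, and the negative of this weight on the translate of the cylinder by $v$. The positive part of the new $w$ still integrates to $|B|$, and $|w|\le2/\tau$. Its average over the centered sphere of radius $r<1$ is
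\[
\frac1{\tau r}\int_{|y|\le\min(r,\tau/2)}\sqrt{r^2-y^2}\,dy\in\Big[1-\frac{\tau^2}{4r^2},\,1\Big].
\]
In the proof of Lemma~\ref{lem:product} we now have $\|\tilde\mu-\mu\|\le2\eta+\frac34N\tau^2$. The bounds on $\xi$ and $\int w^2\,d\Lambda$ are unchanged, and summands for receivers more than 6 apart remain uncorrelated. That lemma, and hence Theorem~\ref{thm:threshold}(a), holds with $\eta$ replaced by $\eta+N\tau^2$.

\end{document}
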